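\documentclass{amsart}
\usepackage{amssymb,esint}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ub}{\bar{\mathcal{U}}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title[A Sharp Interpolation Threshold]{A Sharp Interpolation Threshold for Non-Self-Adjoint Topology Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when the exponent $p$ of the generalized material interpolation function (GMIF) of Gong and Ye prevents optimal designs from breaking up into fine mixtures. The filter radius is fixed and there is no perimeter penalty. For compliant mechanisms with Poisson ratio $\nu$, the critical exponent is $p^*=-\nu$ in two dimensions and $p^*=(1-5\nu)/(3-3\nu)$ in three dimensions. Let $\nu>0$, and let $\nu<1/3$ in three dimensions. If $p<p^*$, every local minimizer over densities is a characteristic function, for arbitrary domains, nonzero surface loads and material contrasts. For the Helmholtz filter it also has locally finite fractional perimeter, outside a null set that is empty when the volume multiplier is positive. If $p>p^*$, there are loads for which no optimal 0--1 design exists. If $\nu<0$, or $\nu>1/3$ in three dimensions, existence fails for suitable non-self-adjoint problems whatever the exponent. For heat transfer with a design-dependent source the critical exponent is $p=1$.
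\end{abstract}

\maketitle

\section{Introduction}
Topology optimization seeks the best arrangement of two materials in a given domain. Without regularization an optimal arrangement need not exist, because ever finer mixtures can keep improving the objective \cite{Allaire}. The standard remedies are a perimeter penalty \cite{AB} and a density filter \cite{Bourdin,LS}. A filter gives existence only among densities $0\le\chi\le1$. One hopes that the optimal density takes only the values $0$ and $1$, cf.\ \cite[Section 2.2]{Schulz}. If it does not, the 0--1 designs that approximate it still break up into fine mixtures, and the filter merely hides them from the state equation. This is a basic well-posedness question for all methods that work with characteristic functions, including thresholding dynamics \cite{EO,CDWW}.

Gong and Ye \cite{GY} recently proposed such a method for non-self-adjoint problems, with compliant mechanisms and heat transfer as model cases. They noted that the existence of a solution to their filtered problem was not guaranteed. They also introduced a family of power-mean interpolations, the GMIF. In their heat transfer experiments the exponent $p=1$ produces disconnected fragments that survive mesh refinement, while smaller exponents suppress them. They asked for the mathematical mechanism behind this effect.

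The usual route to 0--1 minimizers is concavity. Stolpe and Svanberg \cite{SS} showed that compliance is concave under the harmonic interpolation $p=-1$. This argument does not apply to mechanisms, whose objective is a difference of two compliances. The concavity used in \cite{CDWW} concerns a subproblem with frozen state, and the exact relaxation in \cite{CSW} also keeps the remaining parameters fixed. The results for filtered densities in \cite{Bourdin,Papa} do not exclude intermediate values. Bends\o e and Sigmund \cite{BS} found conditions involving the Poisson ratio that are necessary for a different property, the realizability of intermediate material by composites. Closest to our approach is the work of Mazari, Nadin and Privat \cite{MNP}, who obtained the bang-bang property by testing the second variation with rapidly oscillating perturbations. We take this idea from them. Ferreri, Mazari-Fouquer and Prunier \cite{FMP} have since treated general bilinear control problems, including the regularity of the free boundary. In these works the state is scalar and the control enters a lower-order term. Here the control enters the principal part of a system through a nonlocal filter, and the sign of the second variation depends on the direction of oscillation.

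We prove that the GMIF has a sharp critical exponent. Our results are the following.
\begin{enumerate}
\item Let $\nu>0$, and let $\nu<1/3$ if $d=3$. For $p<p^*$ every local minimizer of the relaxed mechanism problem is a 0--1 design, without a perimeter term. Optimal 0--1 designs therefore exist. With a nonlocal perimeter term they exist for every $p$ (Theorem~\ref{thm:binary}).
\item Both $p^*$ and the range of Poisson ratios are sharp (Theorem~\ref{thm:sharp}). The obstruction for $\nu>1/3$ is specific to non-self-adjoint problems.
\item Below $p^*$ the interpolation acts as a hidden perimeter. For the Helmholtz filter, the local volume in which the two materials are mixed at scale $r$ decays like a power of $r$ (Theorem~\ref{thm:perimeter}).
\item For heat transfer the positive results hold for all $p<1$. At $p=1$ existence can fail, even with the material constants of \cite{GY} (Theorems~\ref{thm:heat} and \ref{thm:heatsharp}).
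\end{enumerate}
These results concern fragmentation at small scales. We do not claim that optimal designs are connected.

Section~\ref{sec:problem} formulates the problem and derives the critical exponent from the second variation. Section~\ref{sec:theory} proves the theorems for mechanisms, and Section~\ref{sec:heat} treats heat transfer. Section~\ref{sec:numerics} compares the theory with the experiments in \cite{GY}, and Section~\ref{sec:conclusion} lists the remaining questions.

\section{A critical exponent for compliant mechanism problems}\label{sec:problem}
We find the critical exponent in three steps:
\begin{enumerate}
\item relax the 0--1 problem to a problem for densities;
\item compute the second variation on concentrating perturbations;
\item determine when some direction of oscillation makes it negative.
\end{enumerate}

\subsection{Problem description}
Let $d\in\{2,3\}$ and let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain. Let $V$ be a closed subspace of $H^1(\Omega)^d$ that contains $H_0^1(\Omega)^d$ and no nonzero rigid motion. The loads $\ell_{\rm in},\ell_{\rm out}\in V^*$ are nonzero and vanish on $H^1_0(\Omega)^d$. This covers boundary tractions with clamped or sliding supports. The reference tensor and its Poisson ratio are
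\[
E_0e=2\mu e+\lambda(\tr e)I,\qquad \mu>0,\quad d\lambda+2\mu>0,\qquad \nu=\frac{\lambda}{(d-1)\lambda+2\mu}.
\]
For $d=2$ this is the Poisson ratio in the plane stress convention. Given $k_1>k_2>0$ and $p\in\R$, the GMIF is
\[
Y(t)=\big[(k_1^p-k_2^p)t+k_2^p\big]^{1/p},\qquad t\in[0,1],
\]
with $Y(t)=k_1^tk_2^{1-t}$ for $p=0$. It satisfies
\begin{equation}\label{ode}
Y'>0,\qquad YY''=(1-p)Y'^2 .
\end{equation}
For $0\le\rho\le1$ let $a(w,z)=\int_\Omega Y(\rho)E_0\varepsilon(w):\varepsilon(z)\,dx$. The state $u\in V$, the adjoint state $v\in V$ and the objective are defined by
\[
a(u,\cdot)=\ell_{\rm in},\qquad a(v,\cdot)=\ell_{\rm out},\qquad j(\rho)=\ell_{\rm out}(u).
\]

Fix $\epsilon>0$. The filter is
\[
F=(1-\epsilon^2\Delta)^{-1}\quad\text{(Helmholtz)}\qquad\text{or}\qquad F=\exp(\epsilon^2\Delta)\quad\text{(Gaussian)}.
\]
Here $\Delta$ is either the Neumann Laplacian of $\Omega$, or the Laplacian of $\R^d$ acting on the extension by zero. In the second case $F$ is a convolution. In all cases $F$ has a symmetric nonnegative kernel, $F1\le1$, and $F$ is compact on $L^2(\Omega)$. Since $t/(1+t)\le1$ and $t\exp(-t)\le1$, the spectral theorem gives
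\begin{equation}\label{Fpos}
\int_\Omega\eta F\eta\,dx\ge\epsilon^2\|\nabla F\eta\|_{L^2(\Omega)}^2 .
\end{equation}

For $\beta\in(0,1)$ and $\gamma\ge0$ we set
\begin{gather*}
\Ub=\Big\{\chi\in L^\infty(\Omega):0\le\chi\le1,\ \int_\Omega\chi\le\beta|\Omega|\Big\},\qquad \U=\{\chi\in\Ub:\chi\in\{0,1\}\text{ a.e.}\},\\
J_\gamma(\chi)=j(F\chi)+\frac\gamma\epsilon\int_\Omega\chi\,F(1-\chi)\,dx .
\end{gather*}
On $\U$ the last integral is the nonlocal perimeter used in \cite{GY}. After the stresses are eliminated as in \cite[Section 2.2]{GY}, their problem $P$ takes the form $\min_\U J_\gamma$ with $p=-1$. We admit all measurable designs and impose no a priori $BV$ condition. Local minimizers are understood in the $L^1$ metric.

\begin{lemma}\label{lem:relax}
The functional $J_\gamma$ is weakly-$*$ continuous on $\Ub$, and $\inf_\U J_\gamma=\min_{\Ub}J_\gamma$.
\end{lemma}
\begin{proof}
If $\chi_n\to\chi$ weakly-$*$, then $F\chi_n\to F\chi$ in $L^2$, so the states and the perimeter terms converge. The set $\Ub$ is weakly-$*$ compact. To see that $\U$ is dense in it, replace $\chi$ on each cell of a fine grid by a characteristic function with the same integral.
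\end{proof}

\subsection{The second variation}
Fix $\chi\in\Ub$ and write
\[
\rho=F\chi,\qquad e=\varepsilon(u),\qquad f=\varepsilon(v),\qquad g=Y'(\rho)E_0e:f\in L^1(\Omega).
\]
Let $\W^k=\bigcap_{t<\infty}W^{k,t}_{\rm loc}(\Omega)$. Then $\rho\in\W^2$, so $u,v\in C^2(\Omega)$ by Schauder theory. With $\mathcal L=\dv E_0\varepsilon(\cdot)$ we have
\begin{equation}\label{nondiv}
\mathcal Lu=-(E_0e)\nabla\log Y(\rho),\qquad \mathcal Lv=-(E_0f)\nabla\log Y(\rho).
\end{equation}
Hence $u,v\in\W^3$ and $e,f,g\in\W^2\subset C^1(\Omega)$. The strains may be unbounded near $\partial\Omega$, so we work in the Hilbert space $X$ with norm
\[
\|\psi\|_X^2=\int_\Omega\psi^2\,(1+|e|^2+|f|^2)\,dx .
\]
For $\psi\in X$ define $z_e\in V$ by $a(z_e,w)=\int_\Omega Y'(\rho)\psi\,E_0e:\varepsilon(w)\,dx$ for all $w\in V$, and define $z_f$ in the same way. The quadratic form
\[
Q(\psi)=a(z_e,z_f)-\frac12\int_\Omega Y''(\rho)\,\psi^2E_0e:f\,dx
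\]
is continuous on $X$.

\begin{lemma}\label{lem:taylor}
If $0\le\rho+\psi\le1$, then
\[
\Big|j(\rho+\psi)-j(\rho)+\int_\Omega g\psi\,dx-Q(\psi)\Big|\le C\|\psi\|_{\infty}\|\psi\|_X^2,
\]
where $C$ depends only on $Y$ and $E_0$.
\end{lemma}
\begin{proof}
Equip $V$ with the norm $\|\varepsilon(\cdot)\|_{L^2}$. Let $K,B:V\to V^*$ be the elasticity operators with coefficients $Y(\rho)$ and $b=Y(\rho+\psi)-Y(\rho)$. The identity
\[
(K+B)^{-1}=K^{-1}-K^{-1}BK^{-1}+K^{-1}B(K+B)^{-1}BK^{-1}
\]
gives
\[
j(\rho+\psi)=j(\rho)-\int_\Omega b\,E_0e:f\,dx+\langle Bv,(K+B)^{-1}Bu\rangle .
\]
Now use $b=Y'\psi+\frac12Y''\psi^2+O(|\psi|^3)$, $\|Bu\|+\|Bv\|\le C\|\psi\|_X$ and $\|(K+B)^{-1}-K^{-1}\|\le C\|\psi\|_\infty$.
\end{proof}

In particular, a local minimizer $\chi$ of $J_0$ on $\Ub$ maximizes $\tilde\chi\mapsto\int_\Omega\tilde\chi Fg$ over $\Ub$. There is therefore a volume multiplier $c\ge0$ such that
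\begin{equation}\label{switch}
W:=Fg-c,\qquad \chi=1\ \text{ a.e. on }\{W>0\},\qquad \chi=0\ \text{ a.e. on }\{W<0\}.
\end{equation}

For $\xi\ne0$ let $\Pi_\xi$ be the projection onto $\{w\otimes\xi+\xi\otimes w:w\in\R^d\}$ that is orthogonal for the scalar product $E_0e:f$. Define
\[
\Lambda_\xi(e,f)=E_0\Pi_\xi e:f,\qquad M_\xi(e,f)=\Lambda_\xi(e,f)-\frac{1-p}{2}E_0e:f .
\]
Put $\sigma=E_0e$ and $\tau=E_0f$. For $|\xi|=1$, inverting the acoustic tensor $\mu I+(\lambda+\mu)\xi\otimes\xi$ yields
\begin{equation}\label{Lambda}
\Lambda_\xi=\frac1\mu\,\sigma\xi\cdot\tau\xi-\kappa\,(\xi\cdot\sigma\xi)(\xi\cdot\tau\xi),\qquad \kappa=\frac1\mu-\frac1{\lambda+2\mu}>0 .
\end{equation}
This is the familiar symbol of small-amplitude homogenization \cite{Tartar,AG}. We use the unitary Fourier transform.

\begin{lemma}\label{lem:conc}
Let $B\Subset\Omega$ be a ball centered at $x_0$, and let $x_n\to x_0$, $r_n\to0$. Suppose that $\|\psi_n1_{\Omega\setminus B}\|_X\to0$ and that $r_n^{d/2}(1_B\psi_n)(x_n+r_n\,\cdot)\to\Psi$ in $L^2(\R^d)$. Then
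\[
Q(\psi_n)\to Q_{x_0}(\Psi):=\frac{Y'^2}{Y}(\rho(x_0))\int_{\R^d}M_\xi\big(e(x_0),f(x_0)\big)\,|\hat\Psi(\xi)|^2\,d\xi .
\]
\end{lemma}
\begin{proof}
Since $Q$ is continuous on $X$, we may assume that $\psi_n=1_B\psi_n$. On $\bar B$ all coefficients are continuous, and below their limits are evaluated at $x_0$. Let $z_n$ be the function $z_e$ associated with $\psi_n$. The fields $r_n^{d/2}\varepsilon(z_n)(x_n+r_n\,\cdot)$, extended by zero, are bounded in $L^2(\R^d)$. Any weak limit $\mathcal E$ satisfies the Saint-Venant compatibility conditions and the equation $\dv E_0(Y\mathcal E-Y'\Psi e)=0$ in $\R^d$. Hence $\hat{\mathcal E}=(Y'/Y)\hat\Psi\,\Pi_\xi e$. After rescaling,
\[
a(z_e,z_f)=\int_B Y'(\rho)\psi_nE_0f:\varepsilon(z_n)\,dx
\]
pairs a strongly convergent sequence with a weakly convergent one. Its limit is $(Y'^2/Y)\int\Lambda_\xi|\hat\Psi|^2d\xi$. The other term of $Q$ is handled by \eqref{ode} and Plancherel's theorem.
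\end{proof}

\subsection{Derivation of the critical exponent}
Set
\begin{equation}\label{pstar}
\alpha=\frac{d\lambda+2\mu}{d(\lambda+2\mu)},\qquad
p^*=1-2\alpha=\begin{cases}-\nu,&d=2,\\[1mm] \dfrac{1-5\nu}{3(1-\nu)},&d=3.\end{cases}
\end{equation}
Our positive results use the hypothesis
\begin{equation}\tag{H}\label{H}
p<p^*,\quad \nu>0,\quad\text{and at least one of }\ d=2,\ \ \nu<\tfrac13,\ \ \ell_{\rm out}=\ell_{\rm in}.
\end{equation}

\begin{lemma}\label{lem:algebra}
Let $p<p^*$ and $\nu>0$. Let $e,f$ be nonzero symmetric matrices with $E_0e:f\ge0$. If $d=2$, or $\nu<1/3$, or $e=f$, then $M_\xi(e,f)<0$ for some $\xi$.
\end{lemma}
\begin{proof}
Choose coordinates in which $\sigma$ is diagonal. Write $\sigma=aI+\sigma'$ and $\tau=bI+\tau'$ with $\sigma',\tau'$ trace free. Then
\begin{equation}\label{HD}
E_0e:f=H+D,\qquad H=\frac{d\,ab}{d\lambda+2\mu},\qquad D=\frac{\sigma':\tau'}{2\mu}.
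\end{equation}
We average \eqref{Lambda} over two sets of directions. The average over the coordinate axes is
\[
\frac{ab+\sigma':\tau'/d}{\lambda+2\mu}=\alpha H+\alpha_1D,\qquad \alpha_1=\frac{2\mu}{d(\lambda+2\mu)} .
\]
On the diagonals $\xi=(\pm1,\dots,\pm1)/\sqrt d$ we have $\xi\cdot\sigma\xi=a$, and the average is
\[
\frac{ab}{\lambda+2\mu}+\frac{\sigma':\tau'}{d\mu}=\alpha H+\alpha_2D,\qquad\alpha_2=\frac2d .
\]
The inequality $\alpha_1<\alpha$ is equivalent to $\nu>0$. The inequality $\alpha<\alpha_2$ is equivalent to $(d-2)\lambda<2\mu$, that is, to $d=2$ or $\nu<1/3$. Finally, $p<p^*$ means $\alpha<(1-p)/2$.

If $e=f$, then $D\ge0$ and $H+D>0$, so the average of $M_\xi$ over the axes is negative.

In the other cases $\alpha_1<\alpha<\alpha_2$. Thus $\min_\xi\Lambda_\xi\le\alpha(H+D)$, with strict inequality unless $D=0$. Suppose that $M_\xi\ge0$ for all $\xi$. Then
\[
\frac{1-p}2(H+D)\le\min_\xi\Lambda_\xi\le\alpha(H+D).
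\]
This forces $H+D=0$, and then $D=H=0$. The mean of $\Lambda_\xi$ over the unit sphere is a linear combination of $\tr\sigma\tr\tau$ and $\sigma:\tau$, so it vanishes. Since $\Lambda_\xi=M_\xi\ge0$, we obtain $\Lambda_\xi\equiv0$, that is,
\[
|\xi|^2\,\sigma\xi\cdot\tau\xi=\mu\kappa\,(\xi\cdot\sigma\xi)(\xi\cdot\tau\xi)\qquad\text{for all }\xi\in\R^d .
\]
The polynomial $|\xi|^2$ is irreducible over $\R$, so it divides one of the factors on the right. By symmetry let $\sigma=aI$, with $a\ne0$. Then $\Lambda_\xi=a\,\xi\cdot\tau\xi/(\lambda+2\mu)$ on the sphere, so $\tau=0$. This is a contradiction.
\end{proof}

\section{Theoretical analysis of optimal designs}\label{sec:theory}
We first prove that local minimizers are 0--1 designs, then show that the threshold is sharp, and finally derive the fractional perimeter estimate.

\subsection{Mathematical tools}
By a \emph{multiplier} we mean a Fourier multiplier whose symbol is homogeneous of degree zero and smooth away from the origin. It is bounded on $L^t(\R^d)$ for $1<t<\infty$ and on $H^{-2}(\R^d)$. Away from the origin its kernel is smooth and homogeneous of degree $-d$.

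\begin{lemma}[{\cite{LNW}}]\label{lem:sucp}
Let $k>0$ be locally Lipschitz in $\Omega$, and let $w\in H^1_{\rm loc}(\Omega)^d$ solve $\dv(kE_0\varepsilon(w))=0$. If $\|w\|_{L^2(B_r(x_0))}=O(r^n)$ for some $x_0\in\Omega$ and every $n$, then $w=0$.
\end{lemma}

\begin{lemma}[{\cite{Calderon}}]\label{lem:comm}
If $R$ is a multiplier and $A$ is Lipschitz with compact support, then $RA-AR$ maps $L^t(\R^d)$ into $W^{1,t}(\R^d)$ for $1<t<\infty$.
\end{lemma}

\begin{lemma}[Ne\v cas' inequality \cite{AmG}, iterated]\label{lem:necas}
On a ball $B$ we have $\inf_P\|w-P\|_{H^2(B)}\le C\|D^4w\|_{H^{-2}(B)}$, where $P$ ranges over the polynomials of degree at most three.
\end{lemma}

We also use two standard facts. The first and second derivatives of a function in $H^2_{\rm loc}$ vanish a.e.\ on each of its level sets. The Hardy--Littlewood maximal function satisfies Kolmogorov's inequality
\begin{equation}\label{kolm}
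\int_A(\mathcal Mh)^{1/2}\,dx\le C|A|^{1/2}\|h\|_{L^1}^{1/2}.
\end{equation}

\subsection{Existence of 0--1 optimal designs}
The set $\{0<\chi<1\}$ is only measurable, and perturbations supported there reach the state equation only after filtering. The next lemma shows that the filter can be removed on such a set. Let $L_0^\infty(S)$ denote the bounded functions that vanish outside $S$ and have integral zero.

\begin{lemma}\label{lem:local}
Let $S\subset\Omega$ be measurable with $|S|>0$.
\begin{enumerate}
\item If $h\in L^1(\Omega)\cap L^2_{\rm loc}(\Omega)$ and $Fh$ equals a constant $c$ a.e.\ on $S$, then $h=c$ a.e.\ on $S$.
\item The closure of $F(L^\infty_0(S))$ in $X$ contains $L_0^\infty(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) For the Helmholtz filter, $Fh\in H^2_{\rm loc}$ and $h=Fh-\epsilon^2\Delta Fh$, which equals $c$ a.e.\ on $S$. For the Gaussian convolution, $Fh$ is real analytic on $\R^d$ and tends to zero at infinity. Hence $Fh\equiv c=0$ and $h=0$. For the Neumann heat semigroup, $Fh$ is real analytic in $\Omega$, so $F(h-c)\equiv0$. This semigroup maps $L^1$ into $L^2$ and is injective on $L^2$. Thus $\exp(t\Delta)(h-c)=0$ for all $t>0$, and $h=c$.

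(2) Let $\varphi\in X$ be orthogonal to $F(L_0^\infty(S))$, and put $h=(1+|e|^2+|f|^2)\varphi\in L^1\cap L^2_{\rm loc}$. Then $\int\eta Fh=0$ for all $\eta\in L^\infty_0(S)$, so $Fh$ is constant on $S$. By (1), $h$ is constant on $S$. Hence $\varphi$ is orthogonal to $L_0^\infty(S)$ in $X$.
\end{proof}

For a mechanism the multiplier $c$ may vanish, so we also need to know that the strains do not. The following argument follows de Figueiredo and Gossez \cite{FG}.

\begin{lemma}\label{lem:null}
The relatively closed set $N_0=\{e=0\}\cup\{f=0\}\subset\Omega$ has measure zero.
\end{lemma}
\begin{proof}
Suppose that $Z=\{e=0\}$ has a density point $x_0$, and consider small balls centered there. H\"older's inequality, the Sobolev--Poincar\'e inequality, the interior $H^2$ estimate and Korn's inequality give
\[
\|e\|_{L^2(B_r)}\le|B_r\setminus Z|^{1/4}\|e\|_{L^4(B_r)}\le o(1)\,r\|\nabla e\|_{L^2(B_r)}\le o(1)\|e\|_{L^2(B_{2r})}.
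\]
By iteration, $e$ and $\nabla e$ vanish to infinite order at $x_0$ in the $L^2$ sense. So does $D^2u$, whose entries are combinations of those of $\nabla e$. The first-order Taylor polynomial $u_0$ of $u$ at $x_0$ is a rigid motion. By Poincar\'e's inequality on dyadic balls, $u-u_0$ vanishes to infinite order. Lemma~\ref{lem:sucp} gives $u=u_0$, which contradicts $\ell_{\rm in}\ne0$. The same argument applies to $f$.
\end{proof}

\begin{theorem}\label{thm:binary}
Assume either that $\gamma=0$ and \eqref{H} holds, or that $\gamma>0$ with $p$ and $\nu$ arbitrary. Then every local minimizer of $J_\gamma$ on $\Ub$ belongs to $\U$. Consequently $\min_\U J_\gamma$ is attained, and every minimizing sequence has a subsequence that converges strongly in $L^1(\Omega)$ to an optimal 0--1 design.
\end{theorem}
\begin{proof}
Suppose that $\chi\notin\U$ is a local minimizer. Then $S=\{\delta\le\chi\le1-\delta\}$ has positive measure for some $\delta>0$. For $\eta\in L_0^\infty(S)$ the density $\chi+t\eta$ is admissible for small $|t|$. Lemma~\ref{lem:taylor} gives
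\begin{equation}\label{second}
Q(F\eta)\ge\frac\gamma\epsilon\int_\Omega\eta F\eta\,dx\qquad\text{for all }\eta\in L_0^\infty(S).
\end{equation}

Let $\gamma>0$. By \eqref{Fpos}, $\|\nabla\psi\|_{L^2}\le C\|\psi\|_X$ on the linear space $F(L_0^\infty(S))$. Lemma~\ref{lem:local}(2) then implies $L_0^\infty(S)\subset H^1(\Omega)$. This is false: if $S$ is split into two sets $S_1,S_2$ of equal measure, then $1_{S_1}-1_{S_2}\notin H^1(\Omega)$.

Let $\gamma=0$. By \eqref{switch} we have $Fg=c$ a.e.\ on $S$, so $g=c\ge0$ a.e.\ on $S$ by Lemma~\ref{lem:local}(1). By \eqref{second} and Lemma~\ref{lem:local}(2),
\[
Q(\psi)\ge0\qquad\text{for all }\psi\in L_0^\infty(S).
\]
By Lemma~\ref{lem:null} there is a density point $x_0\notin N_0$ of $S$ with $g(x_0)\ge0$. By Lemma~\ref{lem:algebra} the even continuous symbol $M_\xi(e(x_0),f(x_0))$ is negative on an open cone. Test functions with integral zero are dense in $L^2(\R^d)$, so one of them, say $\Psi\in C_c^\infty(B_R)$, has $Q_{x_0}(\Psi)<0$. For $r_n\to0$ set
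\[
\psi_n(x)=r_n^{-d/2}\,1_{S\cap B_{Rr_n}(x_0)}(x)\Big[\Psi\Big(\frac{x-x_0}{r_n}\Big)-b_n\Big],
\]
with $b_n$ chosen so that $\psi_n\in L_0^\infty(S)$. Since $x_0$ is a density point, $b_n\to0$ and Lemma~\ref{lem:conc} applies. Thus $0\le Q(\psi_n)\to Q_{x_0}(\Psi)<0$, a contradiction.

The remaining claims follow from Lemma~\ref{lem:relax}, because weak-$*$ convergence in $\Ub$ to a characteristic function implies convergence in $L^1$.
\end{proof}

\begin{remark}
The case $\gamma>0$ also holds for the compactly supported mollifiers $G$ of \cite{GY}, provided that $\hat G\ge0$. Indeed, the Cauchy--Schwarz inequality in Fourier space and \eqref{second} give
\[
\|\nabla G*\eta\|_\infty^2\le C\int\eta\,G*\eta\,dx\le C\|G*\eta\|_\infty^2 .
\]
The space $G*L_0^\infty(S)$ is infinite dimensional and its elements are supported in a fixed ball. This contradicts the Arzel\`a--Ascoli theorem.
\end{remark}

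\subsection{Sharpness of the threshold}
We consider a cube loaded through frictionless rigid plates:
\begin{gather*}
\Omega=(0,1)^d,\qquad V=\{w\in H^1(\Omega)^d: w_i=0\text{ on }\{x_i=0\},\ w_i\text{ is constant on }\{x_i=1\},\ 1\le i\le d\},\\
\ell_{\rm in}(w)=\int_{\partial\Omega}\sigma\vec n\cdot w\,ds,\qquad \ell_{\rm out}(w)=\int_{\partial\Omega}\tau\vec n\cdot w\,ds,
\end{gather*}
where $\sigma,\tau$ are constant diagonal matrices. Let $F$ be either of the two Neumann filters.

\begin{theorem}\label{thm:sharp}
Let $\epsilon>0$ and $k_1>k_2>0$ be arbitrary, and assume one of the following:
\begin{enumerate}
\item $p>p^*$;
\item $d=3$ and $\nu>1/3$, with $p\in\R$ arbitrary;
\item $\nu<0$, with $p\in\R$ arbitrary.
\end{enumerate}
Then there are $\sigma,\tau$ such that, for all sufficiently small $\beta$, the constant $\chi\equiv\beta$ is the unique minimizer of $J_0$ on $\Ub$. In particular $\inf_\U J_0$ is not attained. In case {\rm(1)} one can take $\sigma=\tau=I$.
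\end{theorem}
\begin{proof}
We first find diagonal $\sigma,\tau$ such that, in the notation of \eqref{Lambda} and \eqref{HD},
\begin{equation}\label{stable}
H+D>0\qquad\text{and}\qquad\min_{|\xi|=1}M_\xi>0 .
\end{equation}
In case (1) take $\sigma=\tau=I$. Then $D=0$, $H>0$ and $M_\xi=\frac12(p-p^*)H$.

For the other cases let $A=\operatorname{diag}(d-1,-1,\dots,-1)$. For $|\xi|=1$ put
\[
t=\xi\cdot A\xi\in[-1,d-1],\qquad y=|A\xi|^2-t^2=(1+t)(d-1-t)\ge0 .
\]
In case (2) take $\sigma=aI+A$ and $\tau=bI-A$ with $b-a=(\lambda+2\mu)/\mu$. Then $D=-3/\mu$ and
\[
\Lambda_\xi=-\frac y\mu+\frac{(a+t)(b-t)}{\lambda+2\mu}=\alpha H+\alpha_2D+\kappa t^2 .
\]
Here $(\alpha_2-\alpha)D>0$, and the choice of $a$ gives $H$ any positive value. In case (3) take $\sigma=aI+A$ and $\tau=bI+A$ with $a+b=2-d$. Then $D=d(d-1)/(2\mu)$ and
\[
\Lambda_\xi=\frac y\mu+\frac{(a+t)(b+t)}{\lambda+2\mu}=\alpha H+\alpha_1D+\kappa y .
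\]
Here $(\alpha_1-\alpha)D>0$, and $H$ can take any negative value. With $i=2$ and $i=1$ respectively,
\[
M_\xi\ge(\alpha_i-\alpha)D+\tfrac12(p-p^*)(H+D).
\]
Choosing $H+D$ small and positive gives \eqref{stable}.

At $\rho=F\beta=\beta$ the states are linear, with constant diagonal strains $e=E_0^{-1}\sigma/Y(\beta)$ and $f=E_0^{-1}\tau/Y(\beta)$. Thus $g$ is a positive constant. Expand $\psi=\sum_{n\in\mathbb N_0^d}\psi_n\varphi_n$, where $\varphi_n$ is the normalized product $\prod_i\cos(\pi n_ix_i)$. For $\psi=\varphi_0$ the function $z_e$ is linear. For $\psi=\varphi_n$ with $n\neq0$ it is the restriction of the $2$-periodic solution with mean zero. Indeed, by reflection symmetry this solution has zero normal displacement and zero shear traction on each face. The normal force on each face vanishes because the stress $YE_0\varepsilon(z_e)-Y'\varphi_nE_0e$ has mean zero. Since $\Lambda_\xi(e,f)$ is even in each $\xi_i$, we get $E_0f:\varepsilon(z_e)=(Y'/Y)\Lambda_n(e,f)\varphi_n$. Therefore
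\[
Q(\psi)=\frac{Y'^2}{Y}(\beta)\Big[\frac{1+p}2(E_0e:f)\,\psi_0^2+\sum_{n\ne0}M_n(e,f)\,\psi_n^2\Big].
\]

Now let $\chi\in\Ub$ and $\psi=F\chi-\beta$. The eigenvalues of $F$ are square summable for $d\le3$, so $\|\psi\|_\infty\le C\|\chi\|_{L^2}+\beta\le C\beta^{1/2}$. Moreover $-\beta\le\psi_0\le0$, so $-\int g\psi\ge g\psi_0^2/\beta$. Lemma~\ref{lem:taylor} and \eqref{stable} give, with $c_1,C>0$ independent of $\beta$,
\[
J_0(\chi)-J_0(\beta)\ge\Big(\frac{c_1}\beta-C\Big)\psi_0^2+c_1\sum_{n\ne0}\psi_n^2-C\beta^{1/2}\|\psi\|_{L^2}^2 .
\]
For small $\beta$ the right side is at least $\frac12c_1\|F(\chi-\beta)\|_{L^2}^2$. Since $F$ is injective, the minimizer is unique. The last assertion about $\inf_\U J_0$ follows from Lemma~\ref{lem:relax}.
\end{proof}

By Theorem~\ref{thm:binary}, case (2) has no self-adjoint counterpart when $p<p^*$. The two theorems also describe what happens when the perimeter term is switched off.

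\begin{corollary}\label{cor:frag}
Let $\gamma_n\downarrow0$ and let $\chi_n$ minimize $J_{\gamma_n}$ on $\U$. Under \eqref{H}, a subsequence converges in $L^1$ to an optimal 0--1 design for $J_0$. In the examples of Theorem~\ref{thm:sharp}, $\chi_n\to\beta$ weakly-$*$, and the perimeter of $\{\chi_n=1\}$ tends to infinity in every ball contained in $\Omega$.
\end{corollary}
\begin{proof}
Since $0\le J_{\gamma_n}-J_0\le\gamma_n|\Omega|/\epsilon$, the sequence is minimizing for $J_0$. Apply Theorem~\ref{thm:binary}, or Theorem~\ref{thm:sharp} and Lemma~\ref{lem:relax}. In the second case, a subsequence with bounded perimeter in a ball would have a further subsequence converging there to a characteristic function, which is impossible.
\end{proof}

\subsection{A fractional perimeter estimate}
Theorem~\ref{thm:binary} does not limit how finely a 0--1 design may be mixed. We now prove such a bound. Throughout this subsection \eqref{H} holds, $F$ is a Helmholtz filter, and $\chi$ is a local minimizer of $J_0$ on $\Ub$, extended by zero. With $c$ and $W$ as in \eqref{switch}, set $N=\emptyset$ if $c>0$ and $N=N_0$ if $c=0$. We have $W\in\W^4$ and
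\begin{equation}\label{Weq}
\rho-\epsilon^2\Delta\rho=\chi,\qquad W-\epsilon^2\Delta W=g-c\qquad\text{in }\Omega .
\end{equation}
The volume fraction of the minority material in a ball, and a version of it that includes larger scales, are
\[
m(x,r)=\min_{\iota\in\{0,1\}}\fint_{B_r(x)}|\chi-\iota|,\qquad \omega(x,r)=r^{1/2}+\sup_{R\ge r}\Big(\frac rR\Big)^{1/2}m(x,R).
\]
The proof has three parts. We show that $\omega$ controls $W$ up to a polynomial. We deduce that a fine mixture can be rearranged at negligible first-order cost, so that the second variation excludes it. This forces $\omega$ to decay on average.

\begin{lemma}\label{lem:W}
Let $x_0\in\Omega$. For all $x$ near $x_0$ and all small $r$ there is a polynomial $P$ of degree at most four with
\[
\|W(x+r\,\cdot)-P\|_{H^2(B_2)}\le Cr^4\omega(x,r),
\]
where $C$ is independent of $x$ and $r$.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the class of functions that agree near $x_0$ with a finite sum $\sum_kA_kR_k\chi+h$. Here the $A_k$ are Lipschitz, the $R_k$ are multipliers and $h\in\W^1$. We may take $A_k$ and $h$ compactly supported. The class is stable under multiplication by Lipschitz functions.

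If $\Delta z\in\mathcal C$, or if $\mathcal Lz\in\mathcal C$ componentwise, then $D^2z\in\mathcal C$. Indeed, near $x_0$ and up to a smooth function, each entry of $D^2z$ is a sum of terms $R(A_kR_k\chi)$ and $Rh$ with multipliers $R$. Here $Rh\in\W^1$, and $R(A_kR_k\chi)-A_kRR_k\chi\in\W^1$ by Lemma~\ref{lem:comm}.

We apply this three times. The first equation in \eqref{Weq} gives $D^2\rho\in\mathcal C$. Differentiating \eqref{nondiv} once gives $D^3u,D^3v\in\mathcal C$, and hence $D^2g\in\mathcal C$. Differentiating the second equation in \eqref{Weq} twice gives $D^4W\in\mathcal C$.

Consider one entry $\sum_kA_kR_k\chi+h$ of $D^4W$. Since $h\in C^{0,1/2}$ and $R_k\chi\in L^{2d}$, replacing $A_k$ and $h$ by their values at $x$ produces an error with root mean square at most $Cr^{1/2}$ on $B_{2r}(x)$. Write $\omega=\omega(x,r)$, and let $\iota$ attain the minimum in $m(x,4r)$. Comparing the minimizing values on consecutive dyadic balls gives
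\[
\fint_{B_{2^ir}(x)}|\chi-\iota|\le C\sum_{l=2}^im(x,2^lr)\le C2^{i/2}\omega\qquad(i\ge2).
\]
On $B_{2r}(x)$, the usual decomposition of a singular integral therefore yields
\[
R_k\chi=R_k\big((\chi-\iota)1_{B_{4r}(x)}\big)+\text{constant}+O\Big(\int_{|z-x|>4r}\frac{r\,|\chi(z)-\iota|}{|z-x|^{d+1}}\,dz\Big),
\]
and the last term is $O(\omega)$. After rescaling to $B_4$, the function $(\chi-\iota)1_{B_{4r}(x)}$ has $L^1$ norm at most $C\omega$, and $L^1(\R^d)\subset H^{-2}(\R^d)$ for $d\le3$. Hence $(D^4W)(x+r\,\cdot)$ is within $C\omega$ of a constant tensor in $H^{-2}(B_2)$. We may take this tensor symmetric, so that it is the fourth derivative of a quartic polynomial. Lemma~\ref{lem:necas} completes the proof.
\end{proof}

Let $x_n\to x_0\in\Omega\setminus N$ and $r_n\to0$, and put $\omega_n=\omega(x_n,r_n)$. Along a subsequence, $\omega_n\to\omega_\infty\in[0,\frac12]$ and the same $\iota$ attains the minimum in every $m(x_n,4r_n)$. The functions
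\begin{equation}\label{blow}
\phi_n=|\chi(x_n+r_n\,\cdot)-\iota|/\omega_n
\end{equation}
are bounded in $L^1(B_4)$. Along a further subsequence they converge weakly-$*$ to a measure $\Phi$ on $\bar B_4$. Let $\phi$ be the density of its absolutely continuous part. If $\omega_\infty>0$, then $\Phi=\phi\,dy$ and $\omega_\infty\phi\le1$.

\begin{lemma}\label{lem:nomix}
We have $\phi\,(1-\omega_\infty\phi)=0$ a.e.\ in $B_2$.
\end{lemma}
\begin{proof}
Suppose not. Then there are $\delta>0$ and a compact set $S\subset B_2$ of positive measure such that
\[
\Phi|_S=\phi1_S\,dy,\qquad \delta\le\phi\le1/\delta\quad\text{and}\quad\omega_\infty\phi\le1-\delta\quad\text{on }S .
\]
After removing a null set, we may assume that every ball centered in $S$ meets $S$ in positive measure.

\emph{Step 1: the switching function vanishes on $S$ in the limit.}
Let $W_n=W(x_n+r_n\,\cdot)/(\omega_nr_n^4)$. By Lemma~\ref{lem:W} there are polynomials $P_n$ of degree at most four such that $W_n-P_n$ is bounded in $H^2(B_2)$, hence precompact in $C(\bar B_2)$. Let $B'\subset B_2$ be a ball centered in $S$. Both $\int_{B'}\phi_n$ and $\int_{B'}(1-\omega_n\phi_n)$ have positive lower limits, so both materials occur in $B'$ for large $n$. By \eqref{switch} and continuity, $W_n$ then has a zero in $B'$.

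If $\|P_n\|\to\infty$ along a subsequence, then a further subsequence of $W_n/\|P_n\|$ converges uniformly to a nonzero polynomial that vanishes on $S$. This is impossible. We may thus assume that $W_n\to W_\infty$ uniformly on $\bar B_2$, with $W_\infty=0$ on $S$.

In particular $|W|\le Cr_n^4$ on $B_{r_n}(x_n)$. Since $W\in C^2(\Omega)$, this gives $W(x_0)=\Delta W(x_0)=0$, and so $g(x_0)=c$ by \eqref{Weq}. As $x_0\notin N$, both $e(x_0)$ and $f(x_0)$ are nonzero. By Lemma~\ref{lem:algebra},
\begin{equation}\label{neg}
Q_{x_0}\text{ takes a negative value on }L^2(\R^d).
\end{equation}

\emph{Step 2: admissible perturbations.}
Let $\eta$ be a bounded function that vanishes outside $S$, is orthogonal to all affine functions, and satisfies $|\eta|\le\delta/2$. If cutoffs $\zeta\in C_c(B_2;[0,1])$ decrease to $1_S$, then $\zeta\Phi\to\phi1_S\,dy$ in total variation. A diagonal argument gives such cutoffs $\zeta_n$, equal to $1$ on $S$, with $\zeta_n\phi_n\to\phi1_S$ weakly-$*$ as measures. Set
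\[
\eta_n=-\zeta_n\phi_n+1_S(\phi+\eta+l_n),
\]
where the affine function $l_n$ is chosen so that $\eta_n$ is orthogonal to all affine functions. Then $l_n\to0$, and $\eta_n$ is bounded in $L^1$ and converges weakly-$*$ to $\eta$. For large $n$,
\[
0\le\phi_n+\eta_n=(1-\zeta_n)\phi_n+1_S(\phi+\eta+l_n)\le1/\omega_n .
\]
Define $\tilde\eta_n(x_n+r_ny)=(1-2\iota)\omega_n\eta_n(y)$. Then $\chi+\tilde\eta_n\in\Ub$, $|\tilde\eta_n|\le1$ and $\|\tilde\eta_n\|_{L^1}\to0$. Put $t_n=\omega_nr_n^{2+d/2}$. By Step 1, the first variation is
\begin{equation}\label{first}
\int_\Omega gF\tilde\eta_n\,dx=\int_\Omega W\tilde\eta_n\,dx=\pm t_n^2\int_{B_2} W_n\eta_n\,dy=o(t_n^2).
\end{equation}

\emph{Step 3: the second variation.}
Let $G\in L^2(\R^d)$ be the kernel of $(1-\epsilon^2\Delta)^{-1}$ on $\R^d$, and fix a ball $B\Subset\Omega$ centered at $x_0$. The moments of $\tilde\eta_n$ of order at most one vanish, so $|G*\tilde\eta_n|\le C\omega_nr_n^{d+2}$ outside $B$. For $\varphi\in L^1(\Omega)$, the function $F\varphi-G*\varphi$ solves the homogeneous Helmholtz equation in $\Omega$ and has $L^1$ norm at most $2\|\varphi\|_{L^1}$. Its second derivatives on $B$ are therefore bounded by $C\|\varphi\|_{L^1}$. By duality,
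\[
\|F\tilde\eta_n-G*\tilde\eta_n\|_{L^\infty(\Omega)}\le C\omega_nr_n^{d+2}=o(t_n).
\]
Together with $\|G*\tilde\eta_n\|_\infty\le\|G\|_{L^2}\|\tilde\eta_n\|_{L^2}$, this gives $\|F\tilde\eta_n\|_\infty\to0$. Next,
\[
(G*\tilde\eta_n)(x_n+r_ny)=\pm\omega_nr_n^2\Psi_n(y),\qquad \hat\Psi_n=\frac{\hat\eta_n}{r_n^2+\epsilon^2|\xi|^2}.
\]
We have $|\hat\eta_n|\le C\min(1,|\xi|^2)$ and $\hat\eta_n\to\hat\eta$ pointwise. Since $d\le3$, dominated convergence gives $\Psi_n\to\epsilon^{-2}\Psi_\eta$ in $L^2$, where $\hat\Psi_\eta=\hat\eta/|\xi|^2$. Thus $F\tilde\eta_n/t_n$ is bounded in $X$ and satisfies the hypotheses of Lemma~\ref{lem:conc}. Local minimality, Lemma~\ref{lem:taylor} and \eqref{first} yield
\[
0\le\lim_{n\to\infty}t_n^{-2}\big[J_0(\chi+\tilde\eta_n)-J_0(\chi)\big]=\epsilon^{-4}Q_{x_0}(\Psi_\eta).
\]
By homogeneity, the restriction $|\eta|\le\delta/2$ can now be dropped.

\emph{Step 4: removal of the filter.}
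Let $h\in L^2(\R^d)$ be orthogonal to all these $\Psi_\eta$, and set
\[
w(y)=(2\pi)^{-d/2}\int_{\R^d}\frac{\exp(iy\cdot\xi)-(1+iy\cdot\xi)1_{\{|\xi|<1\}}}{|\xi|^2}\,\hat h(\xi)\,d\xi .
\]
Then $w\in H^2_{\rm loc}$, $-\Delta w=h$ and $\int w\eta=\int h\Psi_\eta=0$. Hence $w$ agrees with an affine function a.e.\ on $S$, and $h=0$ a.e.\ on $S$. The closure of the space of the $\Psi_\eta$ therefore contains $L^2(S)$, and $Q_{x_0}\ge0$ on $L^2(S)$. The form $Q_{x_0}$ is invariant under translations and $L^2$-normalized dilations. Blowing up at a density point of $S$ gives $Q_{x_0}\ge0$ on $L^2(\R^d)$, which contradicts \eqref{neg}.
\end{proof}

\begin{lemma}\label{lem:decay}
For every compact $K\subset\Omega\setminus N$ there are $\vartheta\in(0,\frac12]$ and $r_0>0$ such that
\[
\fint_{B_r(x)}\omega(z,\vartheta r)^{1/2}\,dz\le\frac12\,\omega(x,r)^{1/2}\qquad\text{for all }x\in K,\ 0<r\le r_0 .
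\]
\end{lemma}
\begin{proof}
Otherwise the inequality fails along sequences $\vartheta_n\to0$, $r_n\to0$ and $x_n\to x_0\in K$. Pass to a subsequence as in \eqref{blow}. For $y\in B_1$ and $0<\delta<\frac12$ let
\[
m^*_{n,\delta}(y)=\omega_n^{-1}\sup_{0<R\le\delta}m(x_n+r_ny,r_nR).
\]
For $R\ge\delta$, the inclusion $B_R(y)\subset B_{R+1}$ gives
\[
m(x_n+r_ny,r_nR)\le(1+1/\delta)^d(R+1)^{1/2}\omega_n .
\]
Consequently
\[
\omega(x_n+r_ny,\vartheta_nr_n)/\omega_n\le C_\delta\vartheta_n^{1/2}+m^*_{n,\delta}(y).
\]
To reach a contradiction it suffices to prove
\begin{equation}\label{goal}
\lim_{\delta\to0}\ \limsup_{n\to\infty}\int_{B_1}(m^*_{n,\delta})^{1/2}\,dy=0 .
\end{equation}

Let $\omega_\infty>0$. By Lemma~\ref{lem:nomix}, $\chi_\infty=\omega_\infty\phi$ is a characteristic function on $B_2$, so $\omega_n\phi_n\to\chi_\infty$ in $L^1(B_2)$. For a.e.\ $y\in B_1$,
\[
\omega_nm^*_{n,\delta}(y)\le\sup_{R\le\delta}\fint_{B_R(y)}|\chi_\infty-\chi_\infty(y)|+\mathcal M\big((\omega_n\phi_n-\chi_\infty)1_{B_2}\big)(y).
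\]
Lebesgue's differentiation theorem and \eqref{kolm} give \eqref{goal}.

Let $\omega_\infty=0$. By Lemma~\ref{lem:nomix}, $\Phi$ is singular on $B_2$. Given $t>0$, choose a compact Lebesgue null set $Z$ with $\Phi(\bar B_{3/2}\setminus Z)<t$. Let $\delta$ be so small that $|Z+B_{2\delta}|<t$. On $B_1\cap(Z+B_{2\delta})$ we use $m^*_{n,\delta}\le\mathcal M(\phi_n1_{B_2})$. On the rest of $B_1$ we use $m^*_{n,\delta}\le\mathcal M(\phi_n1_A)$, where $A=\bar B_{3/2}\setminus(Z+B_\delta)$. The set $A$ is compact, so $\limsup_n\int_A\phi_n\le t$. By \eqref{kolm}, each part contributes at most $Ct^{1/2}$ in the limit. This proves \eqref{goal}.
\end{proof}

\begin{theorem}\label{thm:perimeter}
Assume \eqref{H}, let $F$ be a Helmholtz filter, and let $\chi$ be a local minimizer of $J_0$ on $\Ub$. Let $N$ be the null set defined above, which is empty if the volume multiplier is positive. For every compact $K\subset\Omega\setminus N$ there are $s>0$ and $C$, depending on $K$ and $\chi$, such that for all small $r$ and $|h|$,
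\[
\int_Km(x,r)\,dx\le Cr^s,\qquad\int_K|\chi(x+h)-\chi(x)|\,dx\le C|h|^s .
\]
In particular $\chi\in W^{s',1}(\operatorname{int}K)$ for $0<s'<s$.
\end{theorem}
\begin{proof}
Write $K_t=K+\bar B_t$. Apply Lemma~\ref{lem:decay} to a compact neighborhood of $K$ in $\Omega\setminus N$, and decrease $r_0$ until this neighborhood contains $K_{2r_0}$. For $r\le r_0$ and $t+r\le2r_0$, Fubini's theorem gives
\[
\int_{K_t}\omega(z,\vartheta r)^{1/2}dz\le\int_{K_{t+r}}\fint_{B_r(x)}\omega(z,\vartheta r)^{1/2}dz\,dx\le\frac12\int_{K_{t+r}}\omega(x,r)^{1/2}dx .
\]
Since $\sum_{i\ge0}\vartheta^ir_0\le2r_0$, iteration yields $\int_K\omega(x,\vartheta^nr_0)^{1/2}dx\le C2^{-n}$. For $\vartheta^nr_0\le r\le\vartheta^{n-1}r_0$ we have
\[
m(x,r)\le m(x,r)^{1/2}\le\vartheta^{-1/4}\omega(x,\vartheta^nr_0)^{1/2}.
\]
This proves the first estimate with $s=\log2/\log(1/\vartheta)$. For $r=|h|$,
\[
\fint_{B_r(x)}|\chi(z+h)-\chi(z)|\,dz\le2^{d+1}m(x,2r).
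\]
The second estimate follows by integrating this over a compact neighborhood of $K$ and applying the first estimate there.
\end{proof}

\section{The critical exponent for heat transfer problems}\label{sec:heat}

\subsection{Exponents below one}
Let $\Gamma_D\subset\partial\Omega$ have positive surface measure, and let $H_D^1(\Omega)$ consist of the $H^1$ functions that vanish on $\Gamma_D$. Let $q(t)=q_1t+q_2(1-t)$ with $q_1,q_2>0$. As in \cite{CDWW,GY}, the objective is $j(\rho)=\int_\Omega q(\rho)T\,dx$, where $T\in H_D^1(\Omega)$ solves
\[
\int_\Omega Y(\rho)\nabla T\cdot\nabla w\,dx=\int_\Omega q(\rho)w\,dx\qquad\text{for all }w\in H^1_D(\Omega).
\]
Equivalently,
\begin{equation}\label{heatmax}
j(\rho)=\max_{w\in H_D^1(\Omega)}\int_\Omega\big(2q(\rho)w-Y(\rho)|\nabla w|^2\big)\,dx .
\end{equation}
We define $J_\gamma$ from $j$ as before.

\begin{theorem}\label{thm:heat}
If $p<1$ or $\gamma>0$, all conclusions of Theorem~\ref{thm:binary} hold for the heat transfer problem. If $p<1$, $\gamma=0$ and $F$ is a Helmholtz filter, the estimates of Theorem~\ref{thm:perimeter} hold with the null set $N=\{\nabla T=0\}$.
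\end{theorem}
\begin{proof}
The proofs in Section~\ref{sec:theory} use the state equation only through \eqref{nondiv} and Lemmas~\ref{lem:taylor}, \ref{lem:conc}, \ref{lem:algebra} and \ref{lem:null}. We verify their counterparts. Equation \eqref{nondiv} becomes
\[
\Delta T=-q(\rho)/Y(\rho)-\nabla T\cdot\nabla\log Y(\rho),
\]
so $T\in\W^3$. Since $q>0$ and $\Delta T=0$ a.e.\ on $\{\nabla T=0\}$, this set is null.

Give $X$ the weight $1+|\nabla T|^2$, and let $b=Y(\rho+\psi)-Y(\rho)$. Substituting $w=T-z$ in \eqref{heatmax} gives
\[
j(\rho+\psi)-j(\rho)=\int_\Omega(2q'\psi T-b|\nabla T|^2)+\max_{z}\int_\Omega\big(2b\nabla T\cdot\nabla z-2q'\psi z-Y(\rho+\psi)|\nabla z|^2\big).
\]
Hence the estimate of Lemma~\ref{lem:taylor} holds with
\[
g=Y'(\rho)|\nabla T|^2-2q'T,\qquad Q(\psi)=\int_\Omega Y(\rho)|\nabla z|^2-\frac12\int_\Omega Y''(\rho)\psi^2|\nabla T|^2,
\]
where $z\in H_D^1(\Omega)$ solves $\int Y\nabla z\cdot\nabla w=\int\psi\,(Y'\nabla T\cdot\nabla w-q'w)$ for all $w\in H^1_D(\Omega)$.

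In Lemma~\ref{lem:conc} we have $\psi_n\rightharpoonup0$ in $L^2(\Omega)$, so $q'\psi_n\to0$ in the dual of $H^1_D(\Omega)$. The same proof, with curl-free fields in place of compatible strains, gives the symbol
\[
M_\xi=(\xi\cdot\nabla T)^2-\frac{1-p}2|\nabla T|^2,\qquad|\xi|=1 .
\]
If $p<1$ and $\nabla T\ne0$, it is negative for $\xi\perp\nabla T$. This replaces Lemma~\ref{lem:algebra}.
\end{proof}

For $-1<p<1$ the symbol is positive in the direction of $\nabla T$. Thus $j$ is not concave, although all local minimizers are 0--1 designs.

\subsection{The arithmetic mean}
The following example uses the material constants of \cite[Section 5.2]{GY}, with the heat sink on a whole face.

\begin{theorem}\label{thm:heatsharp}
Let $p=1$, $k_1=10$, $k_2=1$, $q_1=1$, $q_2=100$ and $\beta=89/198$. Let $\Omega=(0,1)^d$ and $\Gamma_D=\{x_1=0\}$, and let $F$ be a Neumann filter with any $\epsilon>0$. Then $\chi\equiv\beta$ is the unique minimizer of $J_0$ on $\Ub$. Hence no optimal 0--1 design exists, and minimizing sequences in $\U$ fragment as in Corollary~\ref{cor:frag}.
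\end{theorem}
\begin{proof}
We have $Y'=9$, $q'=-99$ and $q(\beta)/Y(\beta)=11$. The temperature at $\rho=\beta$ is $T=11(x_1-x_1^2/2)$, and
\[
g=9|\nabla T|^2+198\,T=1089\big[(1-x_1)^2+2x_1-x_1^2\big]=1089 .
\]
Let $\chi\in\Ub$ and $\psi=F\chi-\beta$. Taking $w=T$ in \eqref{heatmax} gives
\[
J_0(\chi)\ge J_0(\beta)-1089\int_\Omega\psi\,dx\ge J_0(\beta).
\]
If equality holds, then $T$ is also the temperature for $\beta+\psi$. Subtracting the two state equations gives $\partial_1((1-x_1)\psi)=\psi$, that is, $\partial_1((1-x_1)^2\psi)=0$. Since $\psi$ is bounded, $\psi=0$. The injectivity of $F$ gives $\chi=\beta$. The remaining claims follow from Lemma~\ref{lem:relax}.
\end{proof}

\section{Comparison with numerical results}\label{sec:numerics}
The experiments in \cite[Section 5]{GY} use $\gamma=0.1$ and tie $\epsilon$ to the mesh size, so the comparison is only qualitative.

For heat transfer, Gong and Ye test $p=1,\,0.5,\,0.1,\,-0.1,\,-1$ and report disconnected features at $p=1$. By Theorems~\ref{thm:heat} and \ref{thm:heatsharp}, this is the only one of these exponents for which existence can fail at $\gamma=0$.

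For planar mechanisms they present exponents between $-1$ and $-0.2$, and report poor local minima from a uniform initial density when $p>0$. By \eqref{pstar} the planar threshold is negative whenever $\nu>0$. The two problems differ for the following reason. In conduction, layers parallel to the flux leave the temperature gradient undisturbed, so any strict convexity of $Y$ makes a mixture unstable. Under hydrostatic stress every layering disturbs the strain by the same amount, measured by $\alpha$, and the convexity of $Y$ has to overcome it.

\section{Conclusion}\label{sec:conclusion}
The GMIF exponent decides whether fine mixtures can be stable. Under \eqref{H}, and for $p<1$ in heat transfer, they cannot. Local minimizers are then 0--1 designs, and for the Helmholtz filter they satisfy a fractional perimeter estimate even though no perimeter is penalized. Above $p^*$, and at $p=1$ in heat transfer, a uniform mixture can be the only optimum. For non-self-adjoint problems with $\nu<0$, or with $\nu>1/3$ in three dimensions, no exponent excludes this.

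Three questions remain open: (i) the borderline cases $p=p^*$, $\nu=0$ and $(d,\nu)=(3,\frac13)$; (ii) the best exponent $s$ in Theorem~\ref{thm:perimeter}, which our compactness argument does not quantify; and (iii) conditions under which optimal designs have finitely many components or are connected.

\end{document}
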